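# Regional Epidemic Surveillance for Outbreaks of Unknown Size: Tight Bounds on Near-Optimal Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Neagu et al. allocate a testing budget across regions to maximize the probability of detecting an outbreak. They take the regional prevalences as known, which makes the problem a knapsack problem with a fully polynomial approximation scheme (FPTAS). We ask what happens when the spatial pattern is known but the size of the outbreak is not. We let the prevalences depend linearly on a fixed number $k$ of unknown intensities and stay below a cap $p\le 1/2$. The intensities follow a fixed prior with a mildly regular density.

We compute a $(1-\epsilon)$-optimal allocation in time $\mathrm{poly}(\text{input})\cdot(1/\epsilon)^{O(R)}$, where

$$R=\left\lceil\frac{\log(1/\epsilon)}{\log(1/p)}\right\rceil\ \ (k=1),\qquad R=\left\lceil\frac{\log(1/\epsilon)}{\log(1/p)+\log\log(1/\epsilon)}\right\rceil^{k}\ \ (k\ge2).$$

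Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor. This holds for every fixed cap, and for efficiently computable caps that shrink with $\epsilon$ while $R\to\infty$. In particular, one unknown scalar already rules out an FPTAS. The lower bound stores a formula in the congruences of an integer-valued polynomial and uses Vinogradov's theorem to do so with only constant overhead.

**Keywords:** epidemic surveillance; lattice optimization; approximation schemes; fine-grained complexity

## 1 Introduction

A health agency that is searching for its first positive test has little evidence about how many people are infected. Mobility data show where infections entering at an airport are likely to travel. They do not show how many infections entered.

Neagu et al. [1] formulate the search as Detection Likelihood Maximization (DLM). They estimate one prevalence vector, optimize against it, and use the largest prevalence $p_{\max}$ to bound the curvature and hence the approximation ratio. This suggests two questions. *1) How hard is near-optimal allocation when the prevalence vector is known only up to a few intensities? 2) Does $p_{\max}$ still govern the difficulty?*

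We answer both in a model where prevalence is linear in the intensities. For a fixed cap on $p_{\max}$ and a regular prior (Section 4), the best running times are as follows, up to a polynomial in the input size. The lower bounds assume ETH.

| Unknown intensities | Time for a $(1-\epsilon)$-optimal allocation |
|---|---|
| none (classical knapsack) | $(1/\epsilon)^{O(1)}$ |
| one | $(1/\epsilon)^{\Theta(\log(1/\epsilon))}$ |
| fixed $k\ge2$ | $(1/\epsilon)^{\Theta((\log(1/\epsilon)/\log\log(1/\epsilon))^k)}$ |

We make three contributions.

- First, we give an approximation scheme that never exceeds the budget. It builds one list of allocations without consulting the prior.
- Second, we prove a matching ETH lower bound for every fixed $k$, jointly in the accuracy and the prevalence cap. This is our main result.
- Third, as the core of that bound, we prove hardness for choosing one integer from each of several lists so that the choices lie on a low-degree polynomial.

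## 2 Related Work

The problem touches three areas.

**Submodular Surveillance:** Submodular methods give constant-factor guarantees for outbreak detection [1, 2, 3], including the ratio $1-\kappa/e-\epsilon$ at curvature $\kappa$ [1, 4]. Our objective is an average of DLM objectives, so it remains monotone DR-submodular. A prior on a common detection parameter also appears in search theory [5].

**Stochastic Knapsack and Moment Matching:** Li and Deshpande [6] give additive approximation schemes for expected utility. Yu and Ahmed [7] give an FPTAS for a fixed number of scenarios. The closest algorithm is that of De [8], who approximates chance-constrained knapsack with Bernoulli sizes in time $\mathrm{poly}(n)(1/\epsilon)^{O(\log^2(1/\epsilon))}$. He remarks that he knows no hardness beyond that of ordinary knapsack.

Our algorithm uses the moment matching of [8, 9], knapsack rounding [10], and binary increments [11]. Diakonikolas, Kane and Stewart [12] show that covers of Bernoulli sums have size $n(1/\epsilon)^{\Theta(\log(1/\epsilon))}$. Their multinomial covers [13] have a $\log\log$ saving like ours. Those lower bounds constrain algorithms that enumerate a cover, whereas ours constrains all deterministic algorithms. Liu [14] excludes an FPTAS for expected maxima under two knapsack constraints, where the deterministic problem is already hard. Our deterministic problem has an FPTAS.

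**Hardness of Moment Problems:** Gandikota, Ghazi and Grigorescu [15] prove NP-hardness of matching several power sums exactly over large fields. We need a gap over the reals, with numbers of only $O(\log(1/\epsilon))$ bits. Routing a formula through a host graph is a standard route to ETH bounds [16]. Our host graph comes from the classical periodicity of polynomials modulo primes.

## 3 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. Implicit constants may depend on $k$ and on the prior.

**Finite Differences:** Let $\Delta^\beta$ be the mixed forward difference with multi-index $\beta$. Every $z:[m]^k\to\mathbb Z$ has a Newton expansion

$$z(j)=\sum_{\beta\in\{0,\dots,m-1\}^k}\Delta^\beta z(\mathbf 1)\prod_{a=1}^k\binom{j_a-1}{\beta_a}.$$

Let $\deg z$ be the largest $|\beta|$ with a nonzero coefficient. Then $\deg z\le D$ exactly when all differences of order $D+1$ vanish. If $q>\deg z$ is prime, the factorials in the expansion are invertible modulo $q$. Hence, within the grid,

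$$z(j+q\mathbf e_a)\equiv z(j)\pmod q.\tag{1}$$

**Sums of Primes:** Let $r_3(n)$ count the ordered representations of $n$ as a sum of three primes. Vinogradov's theorem gives $r_3(n)=\Theta(n^2/\log^3n)$ for large odd $n$ [17, Chapter 8]. For even $n$, one summand is $2$, so $r_3(n)\le3n$. We also use Chebyshev's estimates: there are $\Theta(n/\log n)$ primes up to $n$, and their product is below $4^n$.

**ETH:** We consider CNF formulas with at most three literals per clause and at most three occurrences per variable. By sparsification [18] and variable copying [19], ETH implies that no deterministic algorithm decides such formulas on $n$ variables in time $2^{o(n)}$.

## 4 Problem Formulation

**Setup and Notation:** Region $i\in[K]$ has an integer cost $c_i\ge1$ per sample and a rational vector $v_i\in\mathbb R_{\ge0}^k$. For intensities $\theta\in[0,1]^k$, its prevalence is $p_i(\theta)=\langle\theta,v_i\rangle$. Put $p_{\max}=\max_i\|v_i\|_1$.

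This form arises from the SEIR metapopulation equations of [1], linearized at the disease-free state, when $k$ entry regions receive seeds of unknown sizes. It also describes test positivity exactly when $k$ variants have known prevalences and unknown test sensitivities.

An allocation $\mathbf x\in\mathbb Z_+^K$ detects the outbreak with probability

$$f_\theta(\mathbf x)=1-\prod_i(1-p_i(\theta))^{x_i}.$$

We call a prior $\nu$ on $[0,1]^k$ *regular* if it meets three conditions:

- It has a bounded density.
- The density is bounded away from zero on some cube.
- The mass of a rational box can be computed within $\delta$ in time polynomial in $1/\delta$ and the box's description.

The uniform distribution on any rational box of positive volume is regular, however small the box.

> **DLM WITH $k$ UNKNOWN INTENSITIES ($k$-DLM):** Fix a regular prior $\nu$. Given $(v_i,c_i)_{i\in[K]}$ and a budget $B$, maximize $F(\mathbf x)=\int f_\theta(\mathbf x)\,d\nu(\theta)$ over $\mathbf x\in\mathbb Z_+^K$ subject to $\mathbf c\cdot\mathbf x\le B$.

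Let $|I|$ be the input length. For integers $L\ge2$ and $b\ge1$, put $\epsilon=2^{-L}$ and

$$R(L,b)=\begin{cases}\lceil L/b\rceil,&k=1,\\ \lceil L/(b+\log L)\rceil^k,&k\ge2.\end{cases}$$

**THEOREM 1 (APPROXIMATION SCHEME).** *Fix $k$ and suppose $p_{\max}\le2^{-b}$. In time $|I|^{O(1)}(1/\epsilon)^{O(R(L,b))}$, one can compute a list of feasible allocations with the following property. For every feasible $\mathbf x$, some listed $\mathbf y$ satisfies*

$$f_\theta(\mathbf y)\ge(1-\epsilon)f_\theta(\mathbf x)\quad\text{for all }\theta\in[\epsilon,1]^k.$$

*For every fixed regular prior, a $(1-\epsilon)$-optimal solution of $k$-DLM can be found within the same time bound.*

**THEOREM 2 (MATCHING LOWER BOUND).** *Assume ETH, and fix $k\ge1$ and a regular prior. Let $b(L)=o(L)$ be a nondecreasing, polynomial-time computable sequence of positive integers. No deterministic algorithm, given $L$ and an instance with $p_{\max}\le2^{-b(L)}$, finds a feasible allocation of value at least $\mathrm{OPT}-\epsilon$ in time $(|I|/\epsilon)^{o(R(L,b(L)))}$.*

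Since $\mathrm{OPT}\le1$, Theorem 2 covers relative error as well. Since $R\to\infty$, it excludes time $|I|^{O(1)}(1/\epsilon)^{o(R)}$.

## 5 Approach

Let $\lambda(u)=-\ln(1-u)$, so that $u\le\lambda(u)\le2u$ on $[0,1/2]$. Then $f_\theta(\mathbf x)=1-e^{-\Lambda_{\mathbf x}(\theta)}$, where

$$\Lambda_{\mathbf x}(\theta)=\sum_ix_i\lambda(p_i(\theta))=\sum_{|\alpha|\ge1}w_\alpha M_\alpha(\mathbf x)\,\theta^\alpha.\tag{2}$$

Here $M_\alpha(\mathbf x)=\sum_ix_iv_i^\alpha$ and $w_\alpha=(|\alpha|-1)!/\alpha!$. Note that $w_\alpha\ge1/|\alpha|$ and $\sum_{|\alpha|=\ell}w_\alpha=k^\ell/\ell$.

Let $\Lambda^{(r)}_{\mathbf x}$ keep the terms with $|\alpha|\le r$. A sample of prevalence $u\le1/2$ loses

$$\sum_{\ell>r}u^\ell/\ell\le u^r\lambda(u)\tag{3}$$

under this truncation. By concavity, a relative loss in $\Lambda$ causes at most the same relative loss in $f$.

### 5.1 Matching moments

Fix $r\le L$ and let $\tau=\epsilon/(rk^r)$. For $1\le|\alpha|\le r$, define the additive features

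$$S_\alpha=\sum_{a:\alpha_a>0}M_{\mathbf e_a},\qquad\Phi_\alpha=M_\alpha+\tau S_\alpha.$$

---
**Algorithm 1** MOMENTMERGE

**Input:** An instance, accuracy $\epsilon$, order $r$

**Output:** A list of feasible allocations

1. For every region $i$ and every $j\ge0$ with $2^jc_i\le B$, create a leaf holding $\{\mathbf0,2^j\mathbf e_i\}$.
2. Arrange the leaves in a balanced binary tree. Let $h\ge1$ bound its height, with $h=O(\log|I|)$, and set $\delta=\epsilon/h$.
3. Define the *cell* of $\mathbf y$ as $(\lfloor\log_{1+\delta}\Phi_\alpha(\mathbf y)\rfloor)_\alpha$, using $-\infty$ for zero.
4. At each internal node, form all sums of one allocation from each child. Keep a cheapest feasible sum in each cell.
5. **return** the list at the root.
---

**LEMMA 3.** *Algorithm 1 runs in time $|I|^{O(1)}(1/\epsilon)^{O(r^k)}$. For every feasible $\mathbf x$, its output contains some $\mathbf y$ with $\mathbf c\cdot\mathbf y\le\mathbf c\cdot\mathbf x$ and $\Lambda_{\mathbf y}\ge(1-2\epsilon)\Lambda_{\mathbf x}^{(r)}$ on $[0,1]^k$.*

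PROOF. Distribute $\mathbf x$ over the leaves by binary expansion. Each level of merging loses at most a factor $1+\delta$ in each feature and does not raise the cost. So the root contains a $\mathbf y$ of no greater cost with $\Phi_\alpha(\mathbf y)\ge(1-\epsilon)\Phi_\alpha(\mathbf x)$ for all $\alpha$.

We have $\theta^\alpha S_\alpha(\mathbf y)\le\sum_a\theta_aM_{\mathbf e_a}(\mathbf y)\le\Lambda_{\mathbf y}(\theta)$. The choice of $\tau$ therefore gives

$$(1+\epsilon)\Lambda_{\mathbf y}\ \ge\sum_{1\le|\alpha|\le r}w_\alpha\Phi_\alpha(\mathbf y)\theta^\alpha\ \ge\ (1-\epsilon)\Lambda^{(r)}_{\mathbf x}.$$

It remains to count cells. Each of the $k$ first-order coordinates takes $O(|I|/\delta)$ values. Together they determine every $S_\alpha$ within a factor $1+\delta$. Since $\tau S_\alpha\le\Phi_\alpha\le2S_\alpha$, each other coordinate then takes $O(\delta^{-1}\log(1/\tau))$ values.

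With $J=(r+1)^k$, there are thus $|I|^{O(1)}(h/\epsilon)^{O(J)}$ cells. Finally, $h^J\le J!\,e^h\le J^J|I|^{O(1)}$ and $J=(1/\epsilon)^{O(1)}$. $\square$

### 5.2 Exploiting saturation

For $k\ge2$, fewer moments suffice than (3) suggests, because many high-prevalence samples make detection almost certain.

PROOF OF THEOREM 1. It suffices to obtain the factor $1-O(\epsilon)$ and then increase $L$ by a constant.

If $k=1$, or $b\ge\log L$, or $L$ is bounded by a constant, apply Lemma 3 and (3) with $r=\lceil L/b\rceil$. In these cases $r^k=O(R)$.

Otherwise, set $\xi=L^{-1/4}$ and $r=\lceil L/\log(1/(k\xi))\rceil=O(L/\log L)$. A sample in region $i$ is *$a$-heavy* if $v_{ia}>\xi$. Call coordinate $a$ *crowded* if $\mathbf x$ contains more than $L^{3/2}$ such samples. Write $\mathbf x=\mathbf x'+\mathbf x''$, where $\mathbf x'$ consists of the samples that are heavy in some uncrowded coordinate. It has at most $kL^{3/2}$ samples.

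If $\theta_a>\xi$ for a crowded $a$, then $\sum_ix_ip_i(\theta)\ge L$. If not, every sample of $\mathbf x''$ has prevalence at most $k\xi$, and (3) applies. In both cases,

$$\Lambda_{\mathbf x'}+\Lambda^{(r)}_{\mathbf x''}\ge\min\{L,(1-\epsilon)\Lambda_{\mathbf x}\}.$$

Partition $[0,1]^k$ into boxes of side at most $\epsilon^2\xi$. In each occupied box, choose a cheapest region whose vector lies there. On $[\epsilon,1]^k$, a heavy sample has prevalence at least $\epsilon\xi$. Moving it to the chosen region of its box therefore loses only an $O(\epsilon)$ fraction of its contribution to $\Lambda$.

There are $(1/\epsilon)^{O(L^{3/2})}$ multisets of at most $kL^{3/2}$ chosen regions, and $L^{3/2}=O(R)$. List all feasible sums of such a multiset and an output of Algorithm 1. One of them satisfies $\Lambda_{\mathbf y}\ge(1-O(\epsilon))\min\{L,\Lambda_{\mathbf x}\}$ on $[\epsilon,1]^k$. Since $e^{-L}\le\epsilon$, the first claim follows.

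For the second claim, $f_\theta$ is nondecreasing in $\theta$. Also, $t\mapsto f_{t\mathbf1}$ is concave, because a product of nonnegative nonincreasing convex functions is convex. Hence $f_\theta\ge(\min_a\theta_a)f_{\mathbf1}$, which gives $F=\Theta(f_{\mathbf1})$.

The complement of $[\epsilon,1]^k$ has mass $O(\epsilon)$, so it contributes only $O(\epsilon)F$. By monotonicity and the bounded density, upper and lower Riemann sums of mesh $\epsilon$ differ by $O(\epsilon)f_{\mathbf1}$. We can thus evaluate every listed allocation within relative error $O(\epsilon)$ and return the best. $\square$

## 6 A Matching Lower Bound

Let $A\ge8$ be a large multiple of $4$ that depends only on $k$. For a sufficiently large integer $s$, put

$$d=ks,\qquad m=As.$$

Fix $b\ge1$ and a formula as in Section 3 with at most $s^{k+1}b$ variables. We encode it first in a graph, then in a polynomial, and finally in a surveillance instance.

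### 6.1 Routing along prime differences

Let $\Gamma$ be the graph on $[m]^k$ whose edges are the pairs $\{j,j+q\mathbf e_a\}$ with $q>2d$ prime.

**LEMMA 4.** *There is a constant $c>0$ such that every sufficiently large even $h$ is a sum of four primes avoiding any prescribed set of at most $ch/\log h$ primes.*

PROOF. Summing $r_3(h-q)$ over odd primes $q\le h/2$ gives $\Omega(h^3/\log^4h)$ representations. Each prime appears in $O(h^2/\log^3h)$ of them. $\square$

**LEMMA 5 (ROUTING).** *In time polynomial in $s$ and $b$, one can place the variables and clauses at vertices of $\Gamma$ and give each occurrence a path from its variable to its clause. Every edge lies on at most $24kb\log s$ of these paths.*

PROOF. Let $U=\{2,4,\dots,2s\}$ and $V=m/2+U$. Place at most $sb$ variables at each point of $U^k$. Clauses will go in $V^k$. An occurrence travels from its origin $o$ to its target $t$ in $k$ *hops*, where hop $a$ changes coordinate $a$ from $o_a$ to $t_a$.

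Place the clauses one at a time, and call a hop *full* once it carries at least $10kb$ occurrences. For fixed $o$ and $a$, there are $s^a$ possible $a$-th hops. Only origins that agree with $o$ in coordinates $a,\dots,k$ can use them. Those origins supply at most $3bs^a$ occurrences, so at most a $3/(10k)$ fraction of these hops is full.

A uniformly random target selects a uniformly random $a$-th hop. A clause needs at most $3k$ hops, so it meets a full one with probability at most $9/10$. Choose a target that meets none. In the end, each hop carries at most $10kb+2\le12kb$ occurrences.

The hops have fewer than $2s$ distinct lengths, all even and in $[m/4,m]$. Write each length in turn as a sum of four primes. At each step, forbid the primes up to $2d$ and those already used at least $\log s$ times. This forbids $O(s/\log s)$ primes, with a constant independent of $A$. Lemma 4 therefore applies if $A$, and then $s$, are large enough. Each prime is used at most $\log s+4\le2\log s$ times.

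Replace every hop by the four edges given by its length. An edge of length $q$, together with one use of $q$ in these sums, determines the hop. Each edge thus lies on at most $2\log s$ hops. $\square$

Give each path one bit on each of its edges. Every vertex performs three *local tests*:

- Paths passing through it keep their bit.
- Paths starting at the same variable there have the same bit.
- Every clause there is satisfied by the variable values that arrive.

All tests can be passed exactly when the formula is satisfiable. Pack the bits on each edge into $24kb$ words of $\lceil\log s\rceil$ bits. Each word is an integer below $2d$.

### 6.2 Storing the graph in a polynomial

Given lists $Z_j\subset\mathbb Z$ for $j\in[m]^k$, a *selection* is a function $z$ with $z(j)\in Z_j$ for every $j$.

**THEOREM 6 (GAP INTERPOLATION).** *In time $2^{O(mb)}$, one can construct lists $Z_j\subseteq[-G,G]$, with $G=2^{O(mb)}$, such that:*

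*(a) If the formula is satisfiable, some selection has degree at most $d$.*

*(b) If some selection has degree at most $2d$, the formula is satisfiable.*

PROOF. Partition $[m]^k$ into $A^k$ cubes of side $s$. A *channel* consists of a cube, a coordinate direction, and a word position. There are $T=24k^2A^kb$ channels. Each word on an edge belongs to the channel given by the cube of the edge's lower endpoint, the edge's direction, and the word's position.

Put $H=2^{4km}$ and $Q=2^{5km}$. Consider integers $\sum_{\ell=0}^{T-1}z_\ell Q^\ell$ with one integer digit $|z_\ell|\le H$ per channel. The integer determines its digits. A vertex holding this integer reads a word of channel $\ell$, on an incident edge of length $q$, as the last $\lceil\log s\rceil$ bits of $z_\ell\bmod q$.

Let $Z_j$ contain the integers whose readings pass the tests at $j$, and let $G=Q^T$. Enumeration takes time $2^{O(mb)}$.

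*(a)* Take words that pass all tests, and fix a channel $\ell$. At each point $j$ of its cube, the edges leaving $j$ in the channel's positive direction have distinct prime lengths. The Chinese remainder theorem gives $z_\ell(j)\in[0,4^m)$ congruent to the required word modulo each length.

Extend $z_\ell$ from the cube to $[m]^k$ by interpolation of degree less than $s$ in each variable. Its Newton expansion at the cube's lower corner has $s^k$ terms. The coefficients are integers of size at most $2^d4^m$, and each binomial factor is an integer of size at most $2^{m+s}$. So $z_\ell$ is integer-valued, $\deg z_\ell\le d$, and

$$|z_\ell|\le s^k2^d4^m2^{k(m+s)}\le H.$$

By (1), both endpoints of every edge read the intended words. Hence $\sum_\ell z_\ell Q^\ell$ is a selection of degree at most $d$.

*(b)* For $|\beta|=2d+1$, we have $\sum_\ell Q^\ell\Delta^\beta z_\ell=0$ and $|\Delta^\beta z_\ell|\le2^{2d+1}H<Q$. The first nonzero $\Delta^\beta z_\ell$ would be divisible by $Q$, so all of them vanish. Every $z_\ell$ therefore has degree at most $2d$. By (1), the endpoints of each edge read the same words, and these words pass all tests. $\square$

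### 6.3 From polynomials to surveillance

Assume that $k=1$ or $2^b\ge m$. We may also assume that no list is empty, since otherwise the formula is unsatisfiable.

Let $\rho=2^{-Cb}$, where the integer constant $C$ is chosen last. All constants in factors $2^{O(m)}$ below are independent of $C$ and $b$. Since $d=\Theta(m)$, a large $C$ ensures that $G\le\rho^{-d/2}$ and that $\rho^{-d/2}$ exceeds any given such factor. It also ensures $\rho m^k\le m$. Define

$$\omega=k(m-1),\quad N=3km,\quad\eta=\rho^{2km},\quad\gamma=\eta\rho^{\omega-2d},\quad\epsilon_0=\rho^{2N}.$$

These satisfy

$$\eta^2G^2\le\rho^{2d}\gamma,\qquad\rho^N\le\rho^{2d}\gamma.\tag{4}$$

**Regions.** Let $\chi_j=\prod_a(-1)^{m-j_a}\binom{m-1}{j_a-1}$. These are the weights of the difference $\Delta^{(m-1,\dots,m-1)}$, so they annihilate every polynomial of total degree below $\omega$. For each $j$ and each $\zeta\in Z_j$, create a region $i=(j,\zeta)$ with

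$$u_i=j/m+\eta\chi_j\zeta\,\mathbf e_1,\qquad v_i=\rho u_i.$$

For large $C$, we have $u_i\in[1/(2m),2]^k$ and $p_{\max}\le2k\rho\le2^{-b}$. A selection $z$ defines an allocation $\mathbf x^z$ with one sample in each region $(j,z(j))$.

**Prices.** Let $\Lambda_0(\theta)=\sum_j\lambda(\rho\langle\theta,j/m\rangle)$, which is at most $2km$. Give region $i$ the real price

$$\pi_i=\int\lambda(p_i(\theta))\,e^{-\Lambda_0(\theta)}\,d\nu(\theta).$$

The prices lie in $[2^{-O(m)}\rho,1]$ and are within a factor $8m$ of each other. Put $E_{\mathbf y}=\Lambda_{\mathbf y}-\Lambda_0$ and $\psi(t)=e^{-t}-1+t$. Expanding $\psi$ gives

$$D(\mathbf y):=\int\psi(E_{\mathbf y})e^{-\Lambda_0}\,d\nu=\text{constant}+\boldsymbol\pi\cdot\mathbf y-F(\mathbf y).\tag{5}$$

Good value for money therefore forces $\Lambda_{\mathbf y}$ to be close to $\Lambda_0$. To measure this closeness, define for polynomials $\varphi$

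$$\sigma_{\mathbf y}(\varphi)=\sum_iy_i\varphi(u_i)-\sum_j\varphi(j/m),\qquad\mu(\mathbf y)=\max_{1\le|\alpha|\le N}\rho^{|\alpha|}\,|\sigma_{\mathbf y}(u^\alpha)|.$$

Call $\mathbf y$ *small* if it has at most $16m^{k+1}$ samples.

**LEMMA 7.** *Every small $\mathbf y$ satisfies*

$$\sup_{[0,1]^k}|E_{\mathbf y}|\le2^{O(m)}\big(\mu(\mathbf y)+\rho^N\big),\qquad\mu(\mathbf y)\le2^{O(m)}\big(\sqrt{D(\mathbf y)}+\rho^N\big).$$

PROOF. By (2),

$$E_{\mathbf y}(\theta)=\sum_{|\alpha|\ge1}w_\alpha\rho^{|\alpha|}\sigma_{\mathbf y}(u^\alpha)\theta^\alpha.$$

The terms with $|\alpha|>N$ total at most $17m^{k+1}\sum_{\ell>N}(2k\rho)^\ell\le2^{O(m)}\rho^N$. The remaining weights sum to $2^{O(m)}$, which proves the first bound.

Let $W$ be a cube on which the density is bounded below. We have $\psi(t)\ge t^2/(2+|t|)$, $|E_{\mathbf y}|\le16m^{k+1}$, and $\Lambda_0\le2km$. Cauchy–Schwarz then gives $\int_W|E_{\mathbf y}|\,d\theta\le2^{O(m)}\sqrt{D(\mathbf y)}$.

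Every coefficient of a polynomial $P$ of degree at most $N$ has size at most $2^{O(N)}\int_W|P|$. To see this, interpolate on a grid in $W$ with $N+1$ points per side and spacing $g=\operatorname{side}(W)/(N+1)$. The $i$-th univariate Lagrange polynomial has absolute coefficient sum at most $2^N/(g^Ni!(N-i)!)=2^{O(N)}$. Now average over shifts of the grid by $[0,g)^k$.

Apply this to the truncated series and use $w_\alpha\ge1/N$. $\square$

**LEMMA 8 (MOMENT GAP).**

*(a) If $z$ is a selection with $\deg z\le d$, then $\mu(\mathbf x^z)\le2^{O(m)}\rho^{d/2}\gamma$.*

*(b) If $\mathbf y$ is small and is not of the form $\mathbf x^z$ with $\deg z\le2d$, then $\mu(\mathbf y)\ge2^{-O(m)}\gamma$.*

PROOF. Call $\varphi$ *tame* if $\varphi(0)=0$, its degree is at most $N$, and its absolute coefficient sum is $2^{O(m)}$. For tame $\varphi$,

$$\mu(\mathbf y)\ge2^{-O(m)}\rho^{\deg\varphi}\,|\sigma_{\mathbf y}(\varphi)|.\tag{6}$$

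Its first and second derivatives on $[0,2]^k$ have size at most $2^{O(m)}$. Taylor's theorem therefore gives

$$\Big|\sigma_{\mathbf x^z}(\varphi)-\eta\sum_j\chi_jz(j)\,\partial_1\varphi(j/m)\Big|\le2^{O(m)}\eta^2G^2.\tag{7}$$

*(a)* Take $\varphi=u^\alpha$. If $|\alpha|\le\omega-d$, the sum in (7) applies the weights $\chi_j$ to a polynomial of degree below $\omega$, so it vanishes. Otherwise the sum has size at most $2^{O(m)}G$. Hence

$$\mu(\mathbf x^z)\le2^{O(m)}\big(\eta G\rho^{\omega-d}+\eta^2G^2\big).$$

Now use $G\le\rho^{-d/2}$ and (4).

*(b)* Let $n_j$ be the number of samples in the regions $(j,\cdot)$. Suppose first that some $n_j\ne1$. Let $\varphi$ be the tensor Lagrange polynomial for the point $j/m$ on the grid $\{0,1/m,\dots,1\}^k$. It has degree $km$ and vanishes at $0$. Its absolute coefficient sum is at most $((4m)^m/m!)^k$, so it is tame.

The value $\sigma_{\mathbf y}(\varphi)$ is within $2^{O(m)}\eta G\le1/2$ of $n_j-1$. By (6), $\mu(\mathbf y)\ge2^{-O(m)}\rho^{km}\ge2^{-O(m)}\gamma$.

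Otherwise, $\mathbf y=\mathbf x^z$ with $\deg z>2d$. Choose $\beta$ with $|\beta|=\deg z$ and a nonzero Newton coefficient. Then $\Delta^\beta z$ is a nonzero integer constant. Set $\alpha_a=m-1-\beta_a$, and define $\varphi$ by

$$\partial_1\varphi(u)=\prod_a\binom{mu_a-1}{\alpha_a},\qquad\varphi=0\text{ when }u_1=0.$$

Each factor has absolute coefficient sum at most $(2m)^{\alpha_a}/\alpha_a!\le e^{2m}$. So $\varphi$ is tame, and its degree is $\omega-|\beta|+1\le\omega-2d$.

Applying $\binom ni\binom it=\binom nt\binom{n-t}{i-t}$ in each coordinate gives

$$\sum_j\chi_jz(j)\,\partial_1\varphi(j/m)=\Delta^\beta z\cdot\prod_a\binom{m-1}{\alpha_a}.$$

This is a nonzero integer. By (7), $|\sigma_{\mathbf y}(\varphi)|\ge\eta/2$, and (6) completes the proof. $\square$

### 6.4 Completing the reduction

PROOF OF THEOREM 2. Suppose that such an algorithm exists.

*Deciding the formula.* Compute integer costs $c_i$ with

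$$\pi_i\le\epsilon_0c_i\le\pi_i+2\epsilon_0\le2\pi_i.$$

The integrands defining the prices are $\mathrm{poly}(m)$-Lipschitz and the prior is regular, so this takes time $2^{O(mb)}$. Run the algorithm with additive error at most $\epsilon_0$ for every integer budget $B\le2m^k/\epsilon_0$. Accept if some output equals $\mathbf x^z$ for a selection of degree at most $2d$. By Theorem 6(b), we accept only satisfiable formulas.

Conversely, suppose the formula is satisfiable, and take $\mathbf x=\mathbf x^z$ with $\deg z\le d$. Lemmas 7 and 8(a), with (4), give $\sup|E_{\mathbf x}|\le2^{O(m)}\rho^{d/2}\gamma\le1$. Since $\psi(t)\le t^2$ on $[-1,1]$,

$$D(\mathbf x)\le2^{O(m)}\rho^d\gamma^2.$$

Let $\mathbf y$ be the output for $B=\mathbf c\cdot\mathbf x$. Then $\boldsymbol\pi\cdot\mathbf y\le\boldsymbol\pi\cdot\mathbf x+2\epsilon_0m^k\le2\boldsymbol\pi\cdot\mathbf x$. The prices are within a factor $8m$ of each other, so $\mathbf y$ is small. Also, $F(\mathbf y)\ge F(\mathbf x)-\epsilon_0$. By (4) and (5),

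$$D(\mathbf y)\le D(\mathbf x)+(2m^k+1)\epsilon_0\le2^{O(m)}\rho^d\gamma^2.$$

Lemma 7 now gives $\mu(\mathbf y)\le2^{O(m)}\rho^{d/2}\gamma$. For large $C$, this is below the bound in Lemma 8(b), so we accept.

*Running time.* Put $b^*(L)=b(L)$ if $k=1$, and $b^*(L)=b(L)+\lceil\log L\rceil$ otherwise. Define

$$Y(L)=L^{k+1}/b^*(L)^k=\Theta\big(L\cdot R(L,b(L))\big).$$

We have $L=o(Y(L))$ and $Y(L+1)\le2^{k+1}Y(L)$. Given a formula with $n$ variables, choose the least $L$ with $Y(L)\ge(12kAC)^{k+1}n$. As $n$ grows, $L\to\infty$, $Y(L)=\Theta(n)$, and $L=o(n)$.

Apply the construction with $b=b^*(L)$ and $s=\lfloor L/(6kACb)\rfloor$, which tends to infinity. For large $n$, every requirement is met:

- The formula fits, since $s^{k+1}b\ge n$.
- The accuracy suffices, since $2^{-L}\le\epsilon_0$.
- The cap holds, since $p_{\max}\le2^{-b^*(L)}\le2^{-b(L)}$.
- For $k\ge2$, we have $m\le L\le2^b$.

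We make $2^{O(L)}$ calls on instances of size $2^{O(L)}$. The total time is $2^{O(L)+o(LR)}=2^{o(n)}$, contradicting ETH. $\square$

## 7 Discussion and Robustness

**The two objectives separate.** The second objective of [1], the expected number of infected counties detected (ENCD), remains a sum of increasing concave functions of single coordinates after averaging over $\theta$. Rounding each $x_i$ down to a geometric grid gives a multiple-choice knapsack problem, which has an FPTAS [20]. Under ETH and a regular prior, deciding where to look for one case is therefore harder than deciding where to look for many.

**The role of $p_{\max}$.** Theorem 1 is fully polynomial when $p_{\max}\le\epsilon^c$ for a fixed $c>0$. With one unknown intensity and $R$ large, the exponent is inversely proportional to $\log(1/p_{\max})$. With two or more, a cap of $1/\mathrm{polylog}(1/\epsilon)$ gives the same order of exponent as a cap of $1/2$.

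### 7.1 Modeling assumptions

The lower bound is asymptotic and uses carefully chosen unequal costs. It concerns accuracies much finer than $p_{\max}$, which may be finer than a linearized epidemic model warrants. It does not suggest that the empirical instances of [1] are hard, and we report no experiments. We treat the vectors $v_i$ as input, as [1] treats its prevalences. We have not determined how the constant in the exponent grows with $k$.

## 8 Conclusion

We studied detection likelihood maximization when prevalences are at most $1/2$ and depend linearly on $k$ unknown intensities. For fixed $k$ and a regular prior, moment matching gives an efficient approximation scheme. Under ETH, its exponent is optimal up to a constant factor throughout the range of Theorem 2. The largest prevalence, which bounds the curvature in [1], thus also determines the computational cost of accuracy. The corresponding question for the nonlinear SEIR dynamics remains open.

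## References

[1] R.-M. Neagu, J. Keithley, X. Zan, S. Pemmaraju, and B. Adhikari. 2026. Data-Driven Near-Optimal Regional Epidemic Surveillance. *CIKM*.

[2] J. Leskovec et al. 2007. Cost-effective outbreak detection in networks. *KDD*.

[3] B. Adhikari et al. 2019. Fast and near-optimal monitoring for healthcare acquired infection outbreaks. *PLOS Computational Biology* 15.

[4] Y. Yoshida. 2019. Maximizing a monotone submodular function with a bounded curvature under a knapsack constraint. *SIAM J. Discrete Math.* 33.

[5] H. R. Richardson and B. Belkin. 1972. Optimal search with uncertain sweep width. *Operations Research* 20.

[6] J. Li and A. Deshpande. 2019. Maximizing expected utility for stochastic combinatorial optimization problems. *Math. Oper. Res.* 44.

[7] J. Yu and S. Ahmed. 2016. Maximizing expected utility over a knapsack constraint. *Oper. Res. Lett.* 44.

[8] A. De. 2018. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. *SODA*. arXiv:1712.00918.

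[9] C. Daskalakis and C. Papadimitriou. 2015. Sparse covers for sums of indicators. *Probab. Theory Related Fields* 162.

[10] O. H. Ibarra and C. E. Kim. 1975. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* 22.

[11] A. Ene and H. L. Nguyen. 2016. A reduction for optimizing lattice submodular functions with diminishing returns. arXiv:1606.08362.

[12] I. Diakonikolas, D. M. Kane, and A. Stewart. 2016. Optimal learning via the Fourier transform for sums of independent integer random variables. *COLT*. arXiv:1505.00662.

[13] I. Diakonikolas, D. M. Kane, and A. Stewart. 2016. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. *STOC*.

[14] Y. Liu. 2026. A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685.

[15] V. Gandikota, B. Ghazi, and E. Grigorescu. 2016. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. *FOCS*. arXiv:1611.03069.

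[16] D. Marx. 2010. Can you beat treewidth? *Theory of Computing* 6.

[17] M. B. Nathanson. 1996. *Additive Number Theory: The Classical Bases*. Springer.

[18] R. Impagliazzo, R. Paturi, and F. Zane. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.

[19] C. A. Tovey. 1984. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8.

[20] E. L. Lawler. 1979. Fast approximation algorithms for knapsack problems. *Math. Oper. Res.* 4.
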